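# The Identifiable Rank of Tensor Decomposition with Unaligned Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many components of a canonical polyadic (CP) decomposition can be recovered when the $p$ features of each subject are observed at that subject's own time points. For every design with $N$ visits and every function space for the time mode, we define a threshold $R_*$ from $p$ and the rank-one model. Almost every decomposition of rank at most $(1-\varepsilon)R_*$ is unique, where $\varepsilon=O(\sqrt{\log(pN)/p})$. Slightly above $R_*$, almost every decomposition lies in a continuum of exact fits. For the usual reproducing kernels the answer is combinatorial: rank $kp$ requires $k$ edge-disjoint spanning trees in the graph of visits, and $k$ such trees with $kp$ further visits suffice for rank $(1-\varepsilon)kp$. For large polynomial or trigonometric bases and completely unaligned visits, the parameter count is asymptotically attained, although it can fail by a constant factor for aligned visits. The proof bounds a secant defect by a binomial tail. It applies to the Segre product of a projective space with any irreducible variety.

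## 1 Introduction

Tensor decompositions summarize multiway data by a list of components. The CP decomposition is popular because its components are typically unique, so they can be interpreted individually. For a fully observed array, uniqueness persists to ranks far beyond the dimensions of the modes.

Longitudinal data rarely form a full array. Tang, Kolda and Zhang [19] therefore introduced *tensor decomposition with unaligned observations*, based on the model

$$
\mathcal X_{ij}(t)=\sum_{r=1}^R (a_r)_i\,(b_r)_j\,\xi_r(t),\qquad i\in[n],\ j\in[p],\ t\in T_i. \tag{1}
$$

Subject $i$ has its own finite set of time points $T_i$. The functions $\xi_r$ belong to a linear space $\mathcal H$, such as a reproducing kernel Hilbert space (RKHS). They fit (1) under several losses and use the loadings to distinguish groups of infants. Any such use presupposes that the observed entries determine the components, and [19] gives no condition for this at a general rank. Two examples show that counting equations and unknowns does not settle the matter.

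**Example 1.** Two large cohorts are observed on disjoint sets of dates, except for $k$ visits that link them. Let $\mathcal H$ be rich enough to interpolate arbitrary values. Multiply $a_r$ by $\lambda_r$ on the second cohort, and divide $\xi_r$ by $\lambda_r$ on its dates. Only $kp$ observed entries change, so uniqueness fails for $R>kp$, however large the cohorts are.

**Example 2.** A trial schedules five visits per patient, as in [19, Example 1]. Each patient supplies $5p$ numbers and has $R$ unknown loadings, which suggests a limit near $5p$. If everyone keeps the schedule, uniqueness in fact stops near $4p$ [4]. We will see that irregular attendance can raise the limit above $4.8p$.

This paper finds the largest identifiable rank $R_{\max}$ for every design and every $\mathcal H$. The answer is sharp up to a factor $1+o(1)$ once $p$ is large compared with the logarithm of the number of visits $N=\sum_i|T_i|$. No randomness or regularity of the design is assumed.

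- **A general threshold (Theorem 1).** We show that $R_{\max}\sim R_*$, where $R_*$ is determined by $p$ and by how quickly the *rank-one* model loses dimension when linear measurements are discarded.
- **Spanning trees (Theorem 3 and Corollary 2).** For both kernels used in [19], join each subject to its visit times. Identifiability at rank about $kp$ amounts to having $k$ edge-disjoint spanning trees and about $kp$ further edges in this graph.
- **Completely unaligned visits (Theorem 4).** Suppose that no two visits coincide, and that $\mathcal H$ is, for instance, the space of polynomials of degree less than $d$, with $d\gg\max_i|T_i|^3$. Then, wherever the visits fall,

$$
R_{\max}\sim\min\Big\{\,p\min_i|T_i|,\ \ \frac{pN}{n+d+p},\ \ N-n-d\,\Big\}.
$$

Thus, in a large cohort, two unaligned visits per subject identify about $2p$ components, while two aligned visits identify about $p$.

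### 1.1 Literature Review

For complete arrays, uniqueness theory begins with Kruskal [13], and nearly optimal generic bounds are given in [4]. Han, Shi and Zhang [11, Proposition 1] prove Kruskal-type bounds for fully observed functional tensors. For unaligned data, [5, 14, 19] develop algorithms, and the experiments in [14] suggest that misalignment can help recovery.

The closest work on partial observation is that of Sørensen and De Lathauwer [18], who give sufficient uniqueness conditions and an eigenvalue algorithm for tensors with missing fibers. Regular sampling patterns are treated in [12]. Both approaches are tied to coupled decompositions of observed subtensors. Our results apply even when no two subjects share a time point, and they come with a matching converse.

Ashraphijuo and Wang [2] study completability from individual entries through algebraic independence. Cruickshank et al. [7] formulate it as a rigidity problem, and Hamaguchi and Tanigawa [10] find the threshold for uniformly random entries at constant rank. Our spanning-tree criterion resembles Tay's theorem on body-bar frameworks [21].

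Geometrically, the question concerns the secant varieties of the Segre product of $\mathbb P^{p-1}$ with a given variety. This is the Grassmann defectivity problem, which goes back to Terracini; see Ballico et al. [3]. The case $R\le p$ follows from the trisecant lemma, as in [3, Corollary 3.2], and we claim no novelty for it. For $R>p$, a general bound is due to Taveira Blomenhofer and Casarotti [20]. It requires an irreducible group representation, which an arbitrary design does not provide. It also loses an additive term equal to the dimension of the variety, which in a sparse longitudinal design can exceed the entire threshold.

Several ideas in the proofs have precedents. Removing one feature at a time is a form of the Horace method, used for Segre varieties in [1]. The principle that subspace obstructions govern rank after tensoring with a large space is familiar from noncommutative rank [9]. Taking the largest minimizer of a submodular function is standard, and the proof of Theorem 2 is related to the stationarity lemma in [20]. The main new step is Lemma 2, which turns the secant defect into a submartingale.

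## 2 Notation and Preliminaries

Assume $n\ge2$. Write $T=\bigcup_iT_i$ and $m_i=|T_i|\ge1$. Let $E=\{(i,t):t\in T_i\}$ be the set of visits, so $N=|E|$. The data depend on $\xi\in\mathcal H$ only through the vector $\xi(T)$. Let $H\subseteq\mathbb C^T$ be the complex span of these vectors, and set

$$
d=\dim H,\qquad \delta=n+d-1.
$$

Two decompositions are *equivalent* if their terms $a_r\circ b_r\circ\xi_r(T)$ agree up to order. Rank $R$ is *identifiable* if the following holds for Lebesgue-almost every real choice of $(a_r,b_r,\xi_r(T))_{r\le R}$: every decomposition with at most $R$ terms and the same observed entries is equivalent to the given one. The largest identifiable rank is $R_{\max}$.

A property is *generic* if it holds outside a proper Zariski closed set. A generic property of the complex factors holds for almost all real factors. All conditions below are constructible, so generic parameters may be chosen successively in any order.

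**Assumption 1.**

(a) For each $i$, the restriction map $H\to\mathbb C^{T_i}$ is onto.

(b) For generic $\xi\in H$, every $\zeta\in H$ with $\zeta(T_i)\in\mathbb C\,\xi(T_i)$ for all $i$ is a multiple of $\xi$.

Part (a) can be arranged by deleting each visit whose value is a fixed linear combination of the same subject's other visits. Part (b) says that rank one is identifiable. Without it, no rank is.

Let $V=\mathbb C^E$. For $I\subseteq[n]$, let $V_I$ be the coordinate subspace of the visits of subjects in $I$. Write $a*\xi=(a_i\xi(t))_{(i,t)\in E}$, and let $Y\subseteq V$ be the Zariski closure of $\{a*\xi:a\in\mathbb C^n,\ \xi\in H\}$.

Under Assumption 1, $Y$ is an irreducible cone of dimension $\delta$ that spans $V$. Moreover, a generic $y=a*\xi$ determines $a\circ\xi$. The tangent space at such a point is

$$
\Theta_y=\{\dot a*\xi+a*\dot\xi:\ \dot a\in\mathbb C^n,\ \dot\xi\in H\},
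$$

and it contains $y$. The observed entries in (1) form the tensor $\sum_r b_r\otimes y_r\in\mathbb C^p\otimes V$, where $y_r=a_r*\xi_r$.

We use three classical results.

- **Trisecant lemma** [6, Proposition 2.6]. Let $Y$ be an irreducible closed cone of dimension $\delta$ spanning $\mathbb C^N$, and let $R\le N-\delta$. The span of $R$ generic points of $Y$ meets $Y$ only in the $R$ lines through those points.
- **Rado's theorem** [17], [16, Section 11.2]. For subspaces $U_1,\dots,U_c$ and generic $x_i\in U_i$,
$$
\dim\langle x_1,\dots,x_c\rangle=\min_{I\subseteq[c]}\Big(c-|I|+\dim\sum_{i\in I}U_i\Big).
$$
- **Nash-Williams–Tutte theorem** [15, 22]. A connected graph $G$ has $k$ edge-disjoint spanning trees if and only if $\operatorname{str}(G)\ge k$. Here
$$
\operatorname{str}(G)=\min_F\frac{|F|}{c(G-F)-1},
$$
where $F$ ranges over disconnecting edge sets and $c(\cdot)$ counts components.

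## 3 Identifiability with Unaligned Observations and General Design

For a subspace $Z\subseteq V$, define

$$
\phi(Z)=\dim(\Theta_y\cap Z)\quad\text{for generic }y\in Y.
$$

Observing a rank-one signal only modulo $Z$ discards $\dim Z$ measurements and leaves $\phi(Z)$ parameters undetermined. For $0\le s\le N$ and $y_1,\dots,y_s\in Y$, put

$$
\sigma(y_1,\dots,y_s)=\min\Big\{\frac{\dim Z-s}{\phi(Z)}:\ y_1,\dots,y_s\in Z,\ \ \phi(Z)>0\Big\}. \tag{2}
$$

The *strength* $\sigma_s$ is the value of (2) at generic points. Thus $\sigma_0$ is the least number of discarded measurements per lost parameter. The points $y_1,\dots,y_s$ account for the directions spent on determining $s$ unknown feature loadings.

The strengths do not depend on $p$, and they are nonincreasing in $s$ (Lemma 1). Define

$$
R_*=\max\{S\in\mathbb Z:\ 0\le S\le N-\delta,\ \ S\le p\,\sigma_S\},\qquad
\varepsilon=\frac{1+\sqrt{2p\log(pN)}}{p}. \tag{3}
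$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Every rank $R\le\max\{(1-\varepsilon)R_*,\ \min(p,N-\delta)\}$ is identifiable.*

*(ii) If $(1-1/\delta)R\ge R_*+1$, then every neighborhood of almost every rank-$R$ decomposition contains a continuum of inequivalent decompositions with the same observed entries. The same holds if $R>p\sigma_0$ or $R(\delta+p-1)>pN$.*

*In particular, $R_{\max}/R_*\to1$ along every sequence of designs and function spaces with $p/\log N\to\infty$ and $N-\delta\to\infty$.*

**Remark 1.** The proof of (i) and (ii) applies to generic complex decompositions $\sum_rb_r\otimes y_r$ for any irreducible closed cone $Y$ of dimension $\delta\ge2$ spanning $\mathbb C^N$. It therefore covers tensors of any order with one fully observed mode and arbitrary sampling in the others. At this level of generality, logarithmically many features are necessary (Example 5).

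### 3.1 Evaluation of the Strength

Taking $Z=V$ in (2) gives the ratio $\tau_s=(N-s)/\delta$. Up to rounding, $\sigma_0$ and $\tau_s$ determine all the strengths.

**Theorem 2.** *Under Assumption 1, for $0\le s\le N-\delta$,*

$$
\min\{\sigma_0,\lfloor\tau_s\rfloor\}\le\sigma_s\le\min\{\sigma_0,\tau_s\}.
$$

The floor cannot be removed, since aligned designs attain it (Example 3). Section 4 shows that sufficiently unaligned designs approach the upper bound.

### 3.2 Noise and General Loss

**Corollary 1.** *Let $R$ be as in Theorem 1(i). For almost every true decomposition there are constants $c,C>0$, depending on it and on the design, with the following property. Suppose the observed entries are perturbed by a vector $\eta$ with $\|\eta\|\le c$. Then every $R$-term fit with residual norm at most $\|\eta\|$ has its terms within $C\|\eta\|$ of the true terms, after reordering.*

This applies to every global minimizer of the $\ell_2$ problem in [19] when the truth is feasible.

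For the Gaussian, Bernoulli and Poisson likelihood losses, the expected loss at each entry is uniquely minimized at the true model value. The minimizers of the expected objective are therefore the exact fits of (1), and Theorem 1 gives the same threshold for all three losses. Since part (ii) is local, norm or positivity constraints that the truth satisfies strictly cannot restore uniqueness.

## 4 Identifiability with Unaligned Observations and Specific Function Spaces

### 4.1 Reproducing Kernel Hilbert Spaces

The radial and Bernoulli kernels of [19] interpolate arbitrary values on a finite set, so $H=\mathbb C^T$. Let $G$ be the bipartite graph with vertex set $[n]\sqcup T$ and edge set $E$. Assumption 1 holds exactly when $G$ is connected, and $\delta$ is then the number of edges in a spanning tree.

**Theorem 3.** *Suppose $H=\mathbb C^T$ and $G$ is connected.*

*(i) $\sigma_0=\operatorname{str}(G)$.*

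*(ii) Suppose there are disjoint sets of subjects $I_1,\dots,I_s$ such that the visits of each $I_j$ contain $\nu\ge1$ vertex-disjoint cycles. Then*

$$
\frac{\nu}{\nu+1}\operatorname{str}(G)\le\sigma_s\le\operatorname{str}(G).
$$

If (ii) applies with $s=\lfloor p\operatorname{str}(G)\rfloor$, then $R_{\max}\sim p\operatorname{str}(G)$ as $\nu\to\infty$ and $p/\log N\to\infty$. The next statement needs no hypothesis on cycles.

**Corollary 2.** *Suppose $H=\mathbb C^T$, and let $k\ge1$ be an integer.*

*(i) If rank $kp$ is identifiable, then $G$ has $k$ edge-disjoint spanning trees and at least $k(p-1)$ further edges.*

*(ii) If $G$ has $k$ edge-disjoint spanning trees and at least $kp$ further edges, then every rank*

$$
R\le k\Big(p-1-\sqrt{2p\log(pN)}\Big)
$$

*is identifiable.*

For instance, with $p=1000$ and $N\le10^5$, ten trees and $10^4$ further visits guarantee uniqueness at rank $8000$. The quantity $\operatorname{str}(G)$ can be computed in deterministic polynomial time [8].

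### 4.2 Finite Bases and Completely Unaligned Visits

If no two visits coincide, $G$ is disconnected, and exact recovery requires a smaller function space. We say that $H$ has the *Haar property* if its restriction to any $d$ points of $T$ is bijective. Examples are polynomials, trigonometric polynomials on one period, and the span of $d$ distinct translates of the radial kernel. Write $m_{\min}=\min_im_i$ and $m_{\max}=\max_im_i$.

**Theorem 4.** *Suppose the sets $T_i$ are pairwise disjoint, $H$ has the Haar property, $m_{\max}\le d$, and $N\ge\delta$. Then Assumption 1 holds. With $\gamma=3m_{\max}^3/d$, for $0\le s\le N-\delta$,*

$$
\min\{m_{\min},\ \tau_s-\gamma\}\le\sigma_s\le\min\{m_{\min},\ \tau_s\}.
$$

*Consequently $\lfloor(1-\gamma)R_0\rfloor\le R_*\le R_0$, where*

$$
R_0=\min\Big\{p\,m_{\min},\ \frac{pN}{\delta+p},\ N-\delta\Big\}.
$$

### 4.3 Examples

If the automorphisms of $G$ that preserve its two sides act transitively on edges, then $\sigma_0=N/\delta$ (see Section D). We use this in the next two examples.

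**Example 3 (Aligned visits).** Let all subjects share $m\ge2$ time points. The space $Z=a_1*H$ has dimension $m$. It contains $y_1=a_1*\xi_1$, and it contains the vector $a_1*\xi$, which is tangent at $a*\xi$. Hence $\sigma_1\le m-1$.

Theorem 2 now gives $\sigma_s=m-1$ for $1\le s\le n-(m-1)^2$. For large $n$ we obtain $R_*=(m-1)p$, in agreement with the known uniqueness bound $(m-1)(p-1)$ for unbalanced tensors [4].

**Example 4 (Irregular attendance).** As in [19, Section 3.2], let each of five visits fall in a window of eleven days, with $H=\mathbb C^T$. Suppose all schedules occur equally often. Then $\sigma_0=5n/(n+54)$.

Choose 27 disjoint pairs of days, each drawn from two different windows. Each pair is shared by $n/121$ subjects, and any two of them complete it to a 4-cycle. If $54s\le n/121$, a greedy choice of subjects verifies the hypothesis of Theorem 3(ii) with $\nu=27$. Thus $\sigma_s>4.81$.

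When $\log n\ll p\ll n$, irregular attendance therefore raises $R_{\max}$ from $(4+o(1))p$ to more than $4.8p$. This happens although each function now has 55 unknown values instead of five.

**Example 5 (Necessity of the logarithm for general cones).** Fix an integer $K\ge2$. Let $V$ be the space of forms of degree $p+1$ in $K(p+1)+1$ variables, and let $Y$ consist of the forms with a linear factor. Then

$$
N=\binom{(K+1)(p+1)}{p+1},\qquad \delta=\frac N{K+1}+K(p+1),
$$

so $\log N\asymp p$. The space $V$ is an irreducible representation of the general linear group, so Lemma 1(b) gives $\sigma_0=N/\delta$. Theorem 2 then gives $R_*\ge Kp$ for large $p$.

However, the tangent spaces at $\ell_1f_1,\dots,\ell_{p+1}f_{p+1}$ all contain $\ell_1\cdots\ell_{p+1}$, and any $p+1$ vectors $b_r\in\mathbb C^p$ are dependent. The spaces $b_r\otimes\Theta_{y_r}$ are therefore dependent, and uniqueness already fails at rank $p+1$.

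## 5 Discussions

This paper reduced the identifiability of model (1) to a property of its rank-one case, and evaluated that property for kernels and for finite bases. The results have a consequence for preprocessing: moving visits onto a common grid can lower the identifiable rank by a constant factor, even when it introduces no bias.

Several questions remain. The two bounds in Theorem 1 do not meet when $p=O(\log N)$. Example 5 explains this for general cones, but we do not know whether the logarithm is needed when $H=\mathbb C^T$. We have not optimized the error $\gamma$ in Theorem 4. Finally, our results concern the information in the data. They provide neither an efficient algorithm near $R_*$ nor a bound on the constant in Corollary 1.

# Supplementary Materials

## A Basic Properties of the Strength

For $\kappa>0$, write $f_\kappa(Z)=\dim Z-\kappa\phi(Z)$. Since $Y$ spans $V$, a generic point of $Y$ avoids any given proper subspace. In particular, $N$ generic points are linearly independent. For independent points, $\sigma(y_1,\dots,y_s)\ge\kappa$ holds if and only if $f_\kappa(Z)\ge s$ for every $Z$ containing them.

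**Lemma 1.**

*(a) The function $\phi$ is nondecreasing, and $f_\kappa(Z+Z')+f_\kappa(Z\cap Z')\le f_\kappa(Z)+f_\kappa(Z')$.*

*(b) Among the subspaces containing a given subspace $L$, the function $f_\kappa$ has a largest minimizer. It is invariant under every linear automorphism that preserves $Y$ and $L$.*

*(c) Both (2) and $\min\{f_\kappa(Z):y_1,\dots,y_s\in Z\}$ are constant on generic tuples. Every tuple satisfies $\sigma(y_1,\dots,y_s)\le\sigma_s$.*

*(d) The sequence $\sigma_s$ is nonincreasing, and $1\le\sigma_s\le\tau_s$ for $s\le N-\delta$.*

*Proof.* (a) Monotonicity is clear. Choose $y$ generic for all four subspaces, and use $\Theta_y\cap(Z+Z')\supseteq(\Theta_y\cap Z)+(\Theta_y\cap Z')$.

(b) By (a), a sum of minimizers is a minimizer. The automorphisms in question permute the minimizers.

(c) The number $\phi(Z)$ is the minimum of $\dim(\Theta_y\cap Z)$ over smooth points $y$. So $\phi(Z)\ge k$ is a closed condition on the Grassmannian of $z$-dimensional subspaces. The Grassmannian is projective, so the tuples contained in some such $Z$ form a closed subset of $Y^s$. There are finitely many pairs $(z,k)$. A generic tuple therefore admits exactly those pairs that every tuple admits, which proves both claims.

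(d) Replacing $Z$ by $Z+\mathbb Cy_{s+1}$ raises its dimension by at most one and does not lower $\phi$. This gives monotonicity. The upper bound comes from $Z=V$. If $s\le N-\delta$, a generic $\Theta_y$ meets $\langle y_1,\dots,y_s\rangle$ trivially, so $\dim Z\ge s+\phi(Z)$ in (2). ∎

## B Proof of Theorem 1

For integers $r,q,s\ge0$, choose generic $y_1,\dots,y_{r+s}\in Y$ and $b_1,\dots,b_r\in\mathbb C^q$. Set

$$
W(r,q,s)=\mathbb C^q\otimes\langle y_1,\dots,y_{r+s}\rangle+\sum_{k=1}^r b_k\otimes\Theta_{y_k}.
$$

Let $w(r,q,s)$ be its dimension, and define the *defect*

$$
D(r,q,s)=q(r+s)+r(\delta-1)-w(r,q,s). \tag{4}
$$

The defect is a nonnegative integer, and $D(0,q,s)=0$ for $s\le N$. We extend it to real $s\ge0$ by linear interpolation.

The space $W(R,p,0)$ is the image of the differential of the map $(b_r,y_r)_{r\le R}\mapsto\sum_r b_r\otimes y_r$. Moreover, $D(R,p,0)=0$ exactly when the $R$ spaces $\mathbb C^p\otimes y_r+b_r\otimes\Theta_{y_r}$, each of dimension $p+\delta-1$, are independent.

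### B.1 A Recursion for the Defect

**Lemma 2.** *Let $0\le S\le N-\delta$ be an integer, let $1\le\kappa\le\sigma_S$, and put $\rho=1/\kappa$. For integers $r\ge0$ and $q\ge1$, and real $s\ge0$ with $r+s\le S$,*

$$
D(r+1,q,s)\le(1-\rho)\,D(r,q,s)+\rho\,D(r,q-1,s+\kappa). \tag{5}
$$

*Proof.* First let $s$ be an integer. Put $u=r+s$ and $W=W(r,q,s)$. Choose a new generic $b\in\mathbb C^q$. Let $\pi:\mathbb C^q\otimes V\to(\mathbb C^q/\mathbb Cb)\otimes V$ be the quotient map, and define

$$
Z=\{v\in V:\ b\otimes v\in W\}.
$$

The image $\pi(W)$ is a generic instance of $W(r,q-1,s)$, and the kernel of $\pi|_W$ is $b\otimes Z$. By (4),

$$
\dim Z-u=D(r,q-1,s)-D(r,q,s). \tag{6}
$$

The space $Z$ contains the generic points $y_1,\dots,y_u$, and $\sigma_u\ge\sigma_S\ge\kappa$. Hence

$$
\phi(Z)\le\rho\,(\dim Z-u). \tag{7}
$$

Now choose a new generic $y\in Y$, noting that $Z$ does not depend on it. The space $W^+=W+\mathbb C^q\otimes y+b\otimes\Theta_y$ is a generic instance of $W(r+1,q,s)$. Its image under $\pi$ is a generic instance of $W(r,q-1,s+1)$. The kernel of $\pi|_{W^+}$ contains $b\otimes(Z+\Theta_y)$. Therefore

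$$
w(r+1,q,s)\ge w(r,q-1,s+1)+\dim Z+\delta-\phi(Z).
$$

In terms of defects, this reads

$$
D(r+1,q,s)\le D(r,q-1,s+1)-(\dim Z-u)+\phi(Z).
$$

Substituting (7) and then (6) gives

$$
D(r+1,q,s)\le(1-\rho)D(r,q,s)+D(r,q-1,s+1)-(1-\rho)D(r,q-1,s). \tag{8}
$$

Both sides are affine in $s$ between consecutive integers, so (8) holds for all real $s\in[0,S-r]$.

Next, $D$ is convex in its last argument on $[0,\infty)$. Indeed, for integer $s$ and a new generic $y$,

$$
D(r,q-1,s+1)-D(r,q-1,s)=\dim\big(W(r,q-1,s)\cap(\mathbb C^{q-1}\otimes y)\big),
$$

and the spaces $W(r,q-1,s)$ increase with $s$. Since $s+1=(1-\rho)s+\rho(s+\kappa)$, convexity gives

$$
D(r,q-1,s+1)\le(1-\rho)D(r,q-1,s)+\rho D(r,q-1,s+\kappa).
$$

Combining this with (8) proves (5). ∎

### B.2 A Binomial Tail Bound

**Lemma 3.** *If $R_*>p$ and $1\le R\le(1-\varepsilon)R_*$, then $D(R,p-1,0)=0$.*

*Proof.* Put $S=R_*$, $\kappa=S/p$ and $\rho=1/\kappa$. By (3), $1<\kappa\le\sigma_S\le\tau_S$. In particular, $S(p+\delta)\le pN$. Let

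$$
x=p-1-\rho R\ \ge\ \sqrt{2p\log(pN)}.
$$

Let $B_k$ be the sum of the first $k$ terms of an independent Bernoulli$(\rho)$ sequence. Let $K$ be the first $k$ for which $k=R$ or $B_k-\rho k\ge x$. For $k\le K$, define

$$
\Delta_k=D(R-k,\ p-1-B_k,\ \kappa B_k).
$$

For $k<K$ we have $B_k<\rho k+x<p-1$, and

$$
(R-k)+\kappa B_k<R+\kappa x=S-\kappa.
$$

Lemma 2 therefore applies at every step before $K$. It says that the stopped sequence $\Delta_k$ is a submartingale, so $D(R,p-1,0)=\Delta_0\le\mathbb E\Delta_K$.

At time $K$, the second argument of $D$ is nonnegative, and the first and third sum to at most $S$. If $K=R$, then $\Delta_K=0$. Otherwise, (4) gives $\Delta_K<S(p+\delta)\le pN$.

Doob's inequality for the exponential of $B_k-\rho k$ gives the maximal form of the Chernoff bound:

$$
\Pr(K<R)\le\Pr\Big(\max_{k\le R}(B_k-\rho k)\ge x\Big)
\le\exp\Big(-\frac{x^2}{2(\rho R+x/3)}\Big)\le e^{-x^2/(2p)}\le\frac1{pN}.
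$$

Hence the nonnegative integer $D(R,p-1,0)$ is less than one. ∎

### B.3 Global Uniqueness

**Lemma 4.** *Let $1\le R\le N-\delta$. Suppose that $R\le p$, or that $p\ge2$ and $D(R,p-1,0)=0$. Then a generic tensor $x=\sum_{r\le R}b_r\otimes y_r$ has only one such decomposition with $b_r\in\mathbb C^p$ and $y_r\in Y$, up to order and scaling within each term.*

*Proof.* Let $x=\sum_r b_r'\otimes y_r'$ be any decomposition, with zero terms allowed. Put $L=\langle y_1,\dots,y_R\rangle$ and $L'=\langle y_1',\dots,y_R'\rangle$. All $p$ slices of $x$ lie in $L'$. We first show that $L\subseteq L'$.

If $R\le p$, the slices span $L$, and the inclusion follows.

In the other case, let $\bar x$ consist of the first $p-1$ slices, and let $X=\{b\otimes y:b\in\mathbb C^{p-1},\ y\in Y\}$. Since the defect vanishes, the image of the addition map on $X^R$ has the same dimension as $X^R$. The generic point $\bar x$ of this image therefore has a finite fiber. No tuple in this fiber has a zero term, because such tuples form a set of smaller dimension.

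It follows that $L'$ belongs to a finite list of subspaces determined by $\bar x$. The last slice $\sum_r(b_r)_p\,y_r$ is a generic vector of $L$, chosen after this list is fixed. It lies in a listed subspace only if that subspace contains $L$.

In both cases $L'=L$, because $\dim L'\le R=\dim L$. By the trisecant lemma, the basis $y_1',\dots,y_R'$ agrees with $y_1,\dots,y_R$ up to order and scaling. Linear independence then determines the $b_r'$. ∎

### B.4 The Converse

**Lemma 5.** *If $R\ge1$ and $D(R,p,0)=0$, then*

$$
R\le p\sigma_0,\qquad R(\delta+p-1)\le pN,\qquad (1-1/\delta)R<R_*+1.
$$

*Proof.* Write $\Theta_r=\Theta_{y_r}$. For a fixed $Z$, the spaces $b_r\otimes(\Theta_r\cap Z)$ are independent inside $\mathbb C^p\otimes Z$. So $R\phi(Z)\le p\dim Z$, which gives the first claim.

If $Z$ contains $L=\langle y_1,\dots,y_R\rangle$, the same reasoning applies to the spaces $\mathbb C^p\otimes y_r+b_r\otimes(\Theta_r\cap Z)$. It gives

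$$
\sum_{r=1}^R\big(\dim(\Theta_r\cap Z)-1\big)\le p(\dim Z-R). \tag{9}
$$

Taking $Z=V$ proves the second claim, in the form

$$
R(\delta-1)\le p(N-R). \tag{10}
$$

Taking $Z=L$ shows that $\dim L=R$ and $\dim(\Theta_1\cap L)=1$. Hence $R\le N-\delta+1$. If equality holds, then (10) gives $R\le p$. Lemma 1(d) then gives $R_*=N-\delta=R-1$, and the third claim follows.

Now let $R\le N-\delta$. We show that

$$
(1-1/\delta)R\le p\sigma_R. \tag{11}
$$

Choose $Z\supseteq L$ attaining $\sigma_R$. If $\dim(\Theta_r\cap Z)\ge\phi(Z)+1$ for every $r$, then (9) gives $R\le p\sigma_R$.

Otherwise, $\dim(\Theta_r\cap Z)\le\phi(Z)$ for some $r$. Let $\pi:V\to V/Z$ be the quotient map. The closure $\bar Y$ of $\pi(Y)$ is an irreducible cone of dimension $\delta-\phi(Z)$ spanning $V/Z$.

For $v\in\Theta_r$, take an analytic curve $y(h)$ in $Y$ with $y(0)=y_r$ and $y'(0)=v$. Since $\pi(y_r)=0$, we have $\pi(v)=\lim_{h\to0}\pi(y(h))/h\in\bar Y$. Thus $\bar Y$ contains the linear space $\pi(\Theta_r)$, whose dimension is at least $\dim\bar Y$. So $\bar Y$ is linear and equals $V/Z$. This means that $\dim Z=N-\delta+\phi(Z)$, and

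$$
\sigma_R=1+\frac{N-\delta-R}{\phi(Z)}\ge\frac{N-R}{\delta}.
$$

Now (10) gives (11).

Finally, let $S=\lfloor(1-1/\delta)R\rfloor$. By (11), $S\le p\sigma_R\le p\sigma_S$. Hence $S\le R_*$, which is the third claim. ∎

### B.5 Completion of the Proof

For (i), note that $R\le N-\delta$. Either $R\le p$, or the hypotheses of Lemma 3 hold. In both cases Lemma 4 determines the terms $b_r\otimes y_r$. Assumption 1(b) then determines the terms $a_r\circ b_r\circ\xi_r(T)$. This holds for generic complex factors, and so for almost all real factors.

Under any of the conditions in (ii), Lemma 5 gives $D(R,p,0)>0$. At almost every real point, the Jacobian of (1) then has locally constant rank less than

$$
R(p+\delta-1)=R(n+p+d)-2R.
$$

By the constant rank theorem, the nearby exact fits form a manifold of dimension greater than $2R$. Each equivalence class has dimension $2R$, so this manifold meets a continuum of classes.

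The final assertion follows from (i) and (ii), because $R_*\ge\min(p,N-\delta)$ and $N\le nd\le\delta^2$. ∎

**Proof of Corollary 1.** Consider the map that sends an $R$-tuple of complex tensors of rank at most one in $\mathbb C^n\otimes\mathbb C^p\otimes H$ to the observed entries of their sum. Let $\Sigma$ be the closure of its image.

By the complex uniqueness just proved and generic smoothness, $\Sigma$ has a smooth dense Zariski open subset over which the map has exactly $R!$ preimages and is locally biholomorphic. For almost every truth, the noiseless data lie in this subset. Near that point, the $R!$ local inverses are Lipschitz and account for all preimages. The fitted entries lie in $\Sigma$ and are within $2\|\eta\|$ of the noiseless data, so the claim follows. ∎

## C Proof of Theorem 2

The upper bound is Lemma 1(d). For the lower bound, put $k=\lfloor\tau_s\rfloor$ and $\kappa=\min(\sigma_0,k)$. Choose generic $y_1,\dots,y_N\in Y$, and define

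$$
g(j)=\min\{f_\kappa(Z):\ y_1,\dots,y_j\in Z\}.
$$

Then $g(0)=0$ and $g(j)\le j$. We must show that $g(s)=s$.

By Lemma 1(c), any $j$ of the points give the same minimum. Apply Lemma 1(a) to minimizers for $\{y_1,\dots,y_j\}$ and $\{y_1,\dots,y_{j-1},y_{j+1}\}$. This gives $g(j+1)+g(j-1)\le2g(j)$, so $g$ is concave.

Suppose $g(s)<s$, and let $j_0$ be the largest index below $s$ with $g(j_0)=j_0$. By concavity, $g(j+1)-g(j)<1$ for all $j\ge j_0$. The span $Z_{j_0}=\langle y_1,\dots,y_{j_0}\rangle$ is a minimizer for $j_0$, and $\phi(Z_{j_0})=0$.

Given a minimizer $Z_j$ for $j$ and a minimizer $Z'$ for $j+1$, Lemma 1(a) shows that $Z_j+Z'$ is also a minimizer for $j+1$. We thus obtain nested minimizers $Z_{j_0}\subseteq\dots\subseteq Z_N=V$. Along this chain,

$$
\dim Z_{j+1}-\dim Z_j<1+\kappa\big(\phi(Z_{j+1})-\phi(Z_j)\big)\le1+k\big(\phi(Z_{j+1})-\phi(Z_j)\big).
$$

The two outer expressions are integers, so

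$$
\dim Z_{j+1}-\dim Z_j\le k\big(\phi(Z_{j+1})-\phi(Z_j)\big).
$$

Summing over $j$ gives $N-j_0\le k\delta\le N-s$, which contradicts $j_0<s$. ∎

## D Proof of Theorem 3 and Corollary 2

For generic $y=a*\xi$, the space $\Theta_y$ consists of the vectors with entries $y_{(i,t)}(\alpha_i+\beta_t)$, where $\alpha\in\mathbb C^n$ and $\beta\in\mathbb C^T$.

**Part (i).** Such a vector is supported on $F\subseteq E$ exactly when $\alpha_i+\beta_t=0$ on every edge of $G-F$. These equations leave one free constant per component, and a common constant gives the zero vector. Hence $\phi(\mathbb C^F)=c(G-F)-1$, and $\sigma_0\le\operatorname{str}(G)$.

The minimum of $f_{\sigma_0}$ is zero. Its largest minimizer $Z$ contains every subspace attaining $\sigma_0$, so $\phi(Z)>0$ and $Z$ attains $\sigma_0$ as well. By Lemma 1(b), $Z$ is invariant under all scalings $v_{(i,t)}\mapsto\lambda_i\mu_tv_{(i,t)}$. Different edges carry different characters of this group, so $Z=\mathbb C^F$ for some $F$. This proves (i).

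The set $F$ is also invariant under the automorphisms of $G$ that preserve its sides. If these act transitively on edges, then $F=E$ and $\sigma_0=N/\delta$.

**Part (ii).** The upper bound follows from (i) and Lemma 1(d). For the lower bound, let $\kappa=\sigma_0\nu/(\nu+1)$. Let $y_j\in Y$ be the indicator vector of the visits of $I_j$, and let $I_0$ be the set of remaining subjects. Let $Z$ be the largest minimizer of $f_\kappa$ containing $y_1,\dots,y_s$. By Lemma 1(c), it suffices to show that $f_\kappa(Z)\ge s$.

Scaling each $V_{I_j}$ separately preserves $Y$ and the span of the $y_j$. Hence $Z=\bigoplus_{j=0}^sZ_j$, with $Z_j\subseteq V_{I_j}$. Let $F$ be the set of edges on which $\Theta_y\cap Z$ does not vanish identically, for generic $y$. For each $j\ge1$ we define a subspace $Z_j'\subseteq Z_j$.

*Case 1: some visit $e$ of $I_j$ lies outside $F$.* Put $Z_j'=\{v\in Z_j:v_e=0\}$. Since $y_j\in Z_j$, we have $\dim Z_j'=\dim Z_j-1$.

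*Case 2: all visits of $I_j$ lie in $F$.* Put $Z_j'=Z_j$. We claim that $\dim Z_j\ge\nu+1$.

Let $C_1,\dots,C_\nu$ be the given cycles. The alternating sum $\ell_k(v)=\sum_{e\in C_k}\pm v_e/y_e$ vanishes on $\Theta_y$, and it depends only on the parameters at the vertices of $C_k$. Set

$$
Z^{(k)}=Z_j\cap\ker\ell_1\cap\dots\cap\ker\ell_k.
$$

Each $Z^{(k)}$ contains the projection of $\Theta_y\cap Z$ to $V_{I_j}$. So $Z^{(\nu)}\ne0$, and $Z^{(k-1)}$ does not vanish identically on $C_k$.

The cycles are vertex-disjoint, so $Z^{(k-1)}$ does not depend on the parameters at $C_k$. The coefficients $1/y_e$ of $\ell_k$ are distinct Laurent monomials in those parameters. Therefore $\ell_k$ is generically nonzero on $Z^{(k-1)}$. Each of the $\nu$ steps lowers the dimension, which proves the claim.

In both cases $\dim Z_j'\le\frac{\nu+1}{\nu}(\dim Z_j-1)$. The space $Z'=Z_0\oplus\bigoplus_{j\ge1}Z_j'$ contains $\Theta_y\cap Z$ for generic $y$, so $\phi(Z')=\phi(Z)$. Hence

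$$
\sigma_0\,\phi(Z)\le\dim Z'\le\frac{\nu+1}{\nu}(\dim Z-s),
$$

which says that $f_\kappa(Z)\ge s$. ∎

**Proof of Corollary 2.** If rank $kp$ is identifiable, then $G$ is connected. Theorem 1(ii) gives $\sigma_0\ge k$ and $N\ge k\delta+k(p-1)$. Theorem 3(i) and the Nash-Williams–Tutte theorem now give (i).

Under the hypotheses of (ii), we have $\sigma_0\ge k$ and $\tau_{kp}\ge k$. In particular, $kp\le N-\delta$. Theorem 2 gives $\sigma_{kp}\ge k$, so $R_*\ge kp$, and Theorem 1(i) applies. ∎

## E Proof of Theorem 4

For $\xi\in H$, write $A_\xi=\{a*\xi:a\in\mathbb C^n\}$.

**Step 1: special tangent spaces.** Let $J\subseteq[n]$ satisfy

$$
\sum_{i\in J}(m_i-1)\ge d-1. \tag{12}
$$

Choose $d-1$ visit times of subjects in $J$, omitting at least one time of each subject. Let $\xi^0\ne0$ vanish at these times. By the Haar property, $\xi^0$ is unique up to scale and has no other zero in $T$.

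If $\zeta(T_i)\in\mathbb C\,\xi^0(T_i)$ for every $i\in J$, then $\zeta$ vanishes at the chosen times, so it is a multiple of $\xi^0$. This rank condition is open among those $\xi$ for which no $\xi(T_i)$ is zero. It therefore holds for generic $\xi$. Taking $J=[n]$ proves Assumption 1(b), and part (a) follows from $m_{\max}\le d$.

The rank condition also shows that the differential of $(a,\xi)\mapsto a*\xi$ has rank $\delta$ at $(\mathbf 1_J,\xi)$. Its image there lies in $A_\xi+V_J$. Its rank modulo any given $Z$ is at most the generic value $\delta-\phi(Z)$. Therefore, for generic $\xi$,

$$
\phi(Z)\le\dim\big(Z\cap(A_\xi+V_J)\big). \tag{13}
$$

Since $\phi(V_{\{i\}})\ge1$, we have $\sigma_0\le m_{\min}$. With Lemma 1(d), this proves the upper bound of the theorem.

For the lower bound, put $\kappa=\min\{m_{\min},\tau_s-\gamma\}$. By Lemma 1(d) we may assume $\kappa>1$, so every $m_i\ge2$.

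**Step 2: blocks of subjects.** Partition the subjects into blocks. Block $\beta$ consists of $c_\beta$ subjects with the same number $m_\beta$ of visits, where $c_\beta m_\beta\le d$. For each number of visits, make all blocks but one as large as possible. These full blocks contain more than $d/2$ visits each. Since $N\le m_{\max}\delta$ and $d\le\delta$, the number $M$ of blocks satisfies

$$
M\le 2N/d+m_{\max}\le3m_{\max}\delta/d.
$$

By the Haar property, $\xi$ can take arbitrary values on the visits of any one block. In particular, $V_\beta\subseteq Y$.

Put $x_\beta=c_\beta(m_\beta-\kappa)$ and $x=\sum_\beta x_\beta=N-\kappa n$. Also put

$$
s^+=s+M(m_{\max}-1),\qquad d^+=d-1+M(m_{\max}-1).
$$

We have $(1+\kappa)(m_{\max}-1)M\le\gamma\delta$ and $\kappa\le\tau_s-\gamma$. These give $s^++\kappa d^+\le x$. Define

$$
v_\beta=\Big\lfloor\frac{x_\beta s^+}{x(m_\beta-1)}\Big\rfloor,\qquad
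j_\beta=\Big\lfloor\frac{x_\beta d^+}{x(m_\beta-1)}\Big\rfloor,\qquad
u_\beta=(m_\beta-1)v_\beta.
$$

Then

$$
\sum_\beta u_\beta\ge s,\qquad \sum_\beta(m_\beta-1)j_\beta\ge d-1. \tag{14}
$$

Moreover, $(m_\beta-1)(v_\beta+\kappa j_\beta)\le x_\beta$, which implies

$$
v_\beta+j_\beta\le c_\beta,\qquad
\kappa\big(c_\beta+j_\beta(m_\beta-1)\big)\le c_\beta m_\beta-u_\beta. \tag{15}
$$

Choose a generic subspace $L_\beta\subseteq V_\beta$ of dimension $u_\beta$. The sum $L=\bigoplus_\beta L_\beta$ has a basis consisting of $\sum_\beta u_\beta\ge s$ points of $Y$. Let $Z$ be the largest minimizer of $f_\kappa$ containing $L$. By Lemma 1(c) and (d), it suffices to prove that

$$
\kappa\,\phi(Z)\le\dim Z-\sum_\beta u_\beta. \tag{16}
$$

Blockwise scalings preserve $Y$ and $L$, so $Z=\bigoplus_\beta Z_\beta$ with $L_\beta\subseteq Z_\beta\subseteq V_\beta$. Now choose $\xi$ generically.

**Step 3: a bound within one block.** Fix a block $\beta$, and drop the subscript from $c,m,u,v$. Put $z=\dim Z_\beta-u$ and $\mu=m-u/c\ge1$. For $J\subseteq\beta$, define

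$$
\psi(J)=\dim\big(Z_\beta\cap(A_\xi+V_J)\big).
$$

The map $J\mapsto A_\xi+V_J$ takes unions to sums and intersections to intersections, so $\psi$ is supermodular. Its average $\bar\psi(j)$ over sets of size $j$ is therefore convex in $j$. We bound $\bar\psi$ at $j=0$ and at $j=c-v$.

For $j=0$, the vectors $\xi(T_i)$ with $i\in\beta$ are jointly generic. Rado's theorem in $V_\beta/Z_\beta$ gives a set $I\subseteq\beta$ with

$$
\psi(\emptyset)=|I|-h,\qquad h=\dim(V_I+Z_\beta)-\dim Z_\beta\ge0.
$$

Since $L_\beta$ is generic,

$$
\dim(V_I+Z_\beta)\ge\min\{m|I|+u,\ cm\}\ge u+\mu|I|.
$$

Thus $\mu h\ge h\ge\mu|I|-z$, and

$$
\bar\psi(0)\le\frac z\mu=\frac{zc}{cm-u}.
$$

For $|J|=c-v$, the space $V_\beta\cap(A_\xi+V_J)$ has dimension $c+(c-v)(m-1)=cm-u$. By genericity it meets $L_\beta$ trivially. Hence $\bar\psi(c-v)\le z$.

Convexity and (15) now give

$$
\bar\psi(j_\beta)\le z\,\frac{c+j_\beta(m-1)}{cm-u}\le\frac z\kappa.
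$$

So some $J_\beta\subseteq\beta$ of size $j_\beta$ satisfies $\psi(J_\beta)\le(\dim Z_\beta-u_\beta)/\kappa$.

**Step 4: conclusion.** By (14), the set $J=\bigcup_\beta J_\beta$ satisfies (12). Both $Z$ and $A_\xi+V_J$ are direct sums over the blocks. Summing the bounds from Step 3 and applying (13) proves (16). Hence $\sigma_s\ge\kappa$.

It remains to bound $R_*$. The condition $S\le p\tau_S$ is equivalent to $S(\delta+p)\le pN$, so $R_*\le R_0$. Conversely, let $S$ be an integer with $0\le S\le(1-\gamma)R_0$, where we may assume $\gamma<1$. Then $S\le pm_{\min}$ and $S\le N-\delta$. Also,

$$
S(\delta+p)\le(1-\gamma)pN\le p(N-\gamma\delta),
$$

which says that $S\le p(\tau_S-\gamma)$. Therefore $S\le p\sigma_S$, and $S\le R_*$. ∎
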